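# Efficiency of subspace estimation for individual source waveforms: a sharp threshold for universal estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The efficiency of subspace estimators is usually measured against a bound computed from a stochastic model of the sources. The purpose of this paper is to give an efficiency theory for individual, deterministic waveforms. We consider $K$ independent snapshots of fixed dimension. Their unknown densities may all differ, are symmetric about the signal subspace, and satisfy smoothness, moment and eigenvalue gap conditions. This covers deterministic sources in smooth, spatially white elliptical noise with unknown generator. Given any $n_K$ estimators with $\log n_K=o(\sqrt K)$, we construct one randomized estimator that is asymptotically as accurate as the best of them, uniformly over the sources and the noise. The comparison uses bounded losses and averages each competitor's risk over local rotations of the data. No condition is imposed on the competitors. We then prove that the threshold is sharp: for every $\gamma>0$, the conclusion fails for some family with $\log n_K\le\gamma\sqrt K$, even in white Gaussian noise. Finally, under the same regularity conditions, the estimator attains the Cramér-Rao bound (CRB) of the rotation model for stationary ergodic sources, and the semiparametric CRB for elliptical observations. The general construction takes exponential time.

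**Keywords:** subspace estimation; asymptotically minimum variance estimators; deterministic sources; semiparametric Cramér-Rao bound; elliptical distributions; Neyman-Scott problem.

## 1. Introduction

Direction finding and many identification problems amount to locating the column space of the mixing matrix in
$$y_k=A(\theta)x_k+n_k,\qquad k=1,\dots,K. \tag{1}$$
Abeida and Delmas [1] studied this problem for i.i.d. elliptical snapshots. They determined the asymptotically minimum variance (AMV) estimator among all smooth functions of the projector of an $M$-estimate. For the maximum likelihood $M$-estimate, they showed that it attains the stochastic CRB, which equals the semiparametric CRB (SCRB) of [2]. They also noted three limitations:

- Their estimator needs the density generator, and they leave efficiency without it as a challenge.
- An elliptical law is only an approximation to the sum (1).
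- For deterministic sources, maximum likelihood does not attain the deterministic CRB [3].

The last point is an instance of the Neyman-Scott problem [4], in which even the meaning of efficiency is unclear. In white Gaussian noise, weighted subspace fitting reaches the stochastic CRB whatever the waveforms [5]. An estimator designed for an alphabet, a spectrum or a code can do better when its assumption is right. An estimator designed for one particular waveform reaches the deterministic CRB at that waveform. It is therefore natural to ask whether one estimator can match all such methods, each on its own waveforms.

Earlier answers restrict the sources or the estimators. For i.i.d. data, there is a complete theory of adaptation [6] and of efficient errors-in-variables estimation [7]; see [8] for low-rank elliptical models. Temporally correlated Gaussian sources are treated in [9]. For deterministic nuisance sequences, the i.i.d. bound is recovered for permutation invariant estimators or for almost all sequences, but it does not hold for every estimator at every sequence [10–12]. Aggregation [13] and universal denoising [14] do compete on individual signals. They concern the recovery of the signal itself, rather than the error constant of a $\sqrt K$-consistent estimate.

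We show that the AMV principle extends to arbitrary estimators and individual waveforms, and we determine how far it extends. In the model of Section 2 and for the local risks of Section 3, every family of $e^{o(\sqrt K)}$ estimators is matched by a single estimator. Some families of $e^{\gamma\sqrt K}$ estimators are not. Equivalently, $o(\sqrt K)$ bits of side information on the waveforms and noise laws have no asymptotic value, whereas a multiple of $\sqrt K$ bits can have value. To our knowledge, neither statement was known.

Several tools are adapted from other settings. Measuring sensitivity by injected noise underlies [15,16]. Extracting the few directions on which a function depends is used in [17]. Our fitting step is the boosting argument of [18,19]. The converse uses random coding and channel resolvability [20] at the scale of the channel dispersion [21].

Section 2 gives the model and Section 3 formulates the problem. Section 4 presents the estimator and the results. Section 5 gives illustrations, and Section 6 concludes. The proofs are in the Appendix.

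Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\langle G,B\rangle=\operatorname{tr}(G^TB)$, and $\preceq$ is the order of symmetric matrices. TV is the total variation distance, and $e_j$ is the $j$th coordinate vector. To *clip at $t$* means to project every entry onto $[-t,t]$.

## 2. Data model and subspace-based estimation

### 2.1. General model

The snapshots lie in $\mathbb R^N$, and the signal subspace $\operatorname{span}A(\theta)$ has known dimension $P<N$. Complex data, circular or not, are handled by stacking real and imaginary parts. The parameter ranges over an open set $\Theta\subset\mathbb R^L$, and $N,P,L$ are fixed.

Let $\Pi(\theta)$ be the orthogonal projector onto the noise subspace. We assume that $\Pi$ is twice continuously differentiable. We consider any $\theta_0$ that is identifiable in the sense that, for some $c>0$,
$$\|\Pi(\theta)-\Pi(\theta_0)\|\ge c\min(1,\|\theta-\theta_0\|),\qquad\theta\in\Theta. \tag{2}$$
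The reflection about the signal subspace is $M(\theta)=I-2\Pi(\theta)$. For a skew-symmetric matrix $X$, put
$$\partial_Xp(y)=\tfrac{d}{dt}\,p(e^{-tX}y)\big|_{t=0}.$$
Fix either $\Phi(y)=yy^T$ or $\Phi(y)=yy^T/\|y\|^2$.

The snapshots are independent, with unknown densities $p=(p_1,\dots,p_K)$ that are positive and $C^2$ away from the origin. We write $p\in\mathcal P_K(\Lambda)$ when the following conditions hold.

**(A1)** $p_k(M(\theta_0)y)=p_k(y)$ for every $k$.

**(A2)** For every skew-symmetric $X$ with $\|X\|\le1$,
$$\frac1K\sum_k\int\Big[\Big(\frac{\partial_Xp_k}{p_k}\Big)^4+\Big(\frac{\partial_X^2p_k}{p_k}\Big)^2\Big]p_k\le\Lambda .$$

**(A3)** $K^{-1}\sum_k\mathrm E\|\Phi(y_k)\|^2\le\Lambda$. The matrix $K^{-1}\sum_k\mathrm E\Phi(y_k)$, which is block diagonal by (A1), has its signal eigenvalues at least $1/\Lambda$ above its noise eigenvalues.

The estimator will not use $\Lambda$. There are two main examples.

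*(a) Deterministic sources.* In (1), suppose that $K^{-1}\sum\|x_k\|^4$ is bounded and that $K^{-1}\sum x_kx_k^T$ is uniformly positive definite. Let the noise be i.i.d. with a positive, $C^2$, spherical density $f$ such that
$$\int\big(\|\nabla f\|^4/f^3+\|\nabla^2f\|^2/f+\|n\|^4f\big)\,dn<\infty .$$
Since $p_k(e^{-tX}y)=f(y-e^{tX}A(\theta_0)x_k)$, the conditions hold with $\Phi(y)=yy^T$. Gaussian noise and Student noise with more than four degrees of freedom are included.

*(b) Elliptical observations.* As in [1], let $p_k(y)\propto g(y^T\Sigma^{-1}y)$ with $\Sigma=AR_xA^T+\sigma^2I$ and $R_x$ positive definite. Put $Q=y^T\Sigma^{-1}y$. Suppose that $g$ is positive and $C^2$ on $(0,\infty)$, and that $\mathrm E|Qg'(Q)/g(Q)|^4$ and $\mathrm E|Q^2g''(Q)/g(Q)|^2$ are finite. The conditions then hold with the normalized $\Phi$. Indeed, if $\lambda_i$ are the eigenvalues of $\Sigma$, those of $\mathrm E\Phi(y)$ are
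$$\int_0^\infty\frac{\lambda_i}{1+2t\lambda_i}\prod_j(1+2t\lambda_j)^{-1/2}dt,$$
which preserve strict order. All Student and generalized Gaussian laws are included.

### 2.2. Subspace-based estimation

Let $\Pi_K$ be the projector associated with the $N-P$ smallest eigenvalues of $K^{-1}\sum\Phi(y_k)$. Our preliminary estimate $\bar\theta$ minimizes $\|\Pi_K-\Pi(\theta)\|$ to within $1/K$.

Write $\dot\Pi_v$ for the derivative of $\Pi$ at $\theta$ in the direction $v$, and set
$$X(\theta;v)=\dot\Pi_v\Pi-\Pi\dot\Pi_v .$$
This matrix is skew-symmetric and anticommutes with $M(\theta)$. For $\theta$ near $\theta_0$, the direct rotation [22]
$$U(\theta)=[M(\theta)M(\theta_0)]^{1/2}=I+X(\theta_0;\theta-\theta_0)+O(\|\theta-\theta_0\|^2) \tag{3}$$
carries the signal subspace at $\theta_0$ to that at $\theta$.

## 3. Problem formulation and brief review of the classical bounds

### 3.1. Problem formulation

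Put $\theta_h=\theta_0+h/\sqrt K$. Let $\mathrm P_{p,h}$ be the law of the snapshots obtained by drawing from $p$ and multiplying by $U(\theta_h)$. In example (a), this is model (1) at $\theta_h$, with the same noise law and with the waveforms multiplied by one $P\times P$ matrix close to $I$. Such matrices are nuisance parameters in subspace estimation.

A *loss* is an even Lipschitz function $\ell:\mathbb R^L\to[0,1]$ that has convex sublevel sets and equals one outside a bounded set. The risk of a possibly randomized estimator $T$ is
$$\mathcal R(T,p,h)=\mathrm E_{p,h}\,\ell\big(\sqrt K(T-\theta_h)\big).$$
Let $\mathcal T_K$ be a family of $n_K\ge1$ estimators. We define the regret of $\hat\theta$ by
$$\mathrm{Reg}_K(r)=\sup_{p\in\mathcal P_K(\Lambda)}\Big[\sup_{h\in[-r,r]^L}\mathcal R(\hat\theta,p,h)-\min_{T\in\mathcal T_K}\frac1{(2r)^L}\int_{[-r,r]^L}\mathcal R(T,p,h)\,dh\Big]. \tag{4}$$
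The best competitor is thus chosen with knowledge of the waveforms and of the noise law. The local average removes superefficiency, such as that of the constant estimator $\theta_0$. The problem is to make (4) asymptotically nonpositive.

### 3.2. Classical bounds

Let $\dot A_v$ be the directional derivative of $A$ at $\theta_0$. Define the symmetric matrix $F(H)$ by
$$v^TF(H)v=\sigma^{-2}\operatorname{tr}(\dot A_v^T\Pi\dot A_vH).$$
In real notation, the bounds per snapshot are [1,3]
$$\mathrm{CRB}_{\rm det}=F(R_x)^{-1},\quad \mathrm{CRB}_{\rm sto}=F(R_xA^T\Sigma^{-1}AR_x)^{-1},\quad \mathrm{SCRB}=\xi_2^{-1}\mathrm{CRB}_{\rm sto}. \tag{5}$$
The first two refer to Gaussian noise of variance $\sigma^2$. In the third, $\xi_2=\mathrm E[\phi^2(Q)Q^2]/(N(N+2))$ with $\phi=-2g'/g$.

## 4. Efficiency for individual waveforms

### 4.1. Directions used by an arbitrary statistic

For $f:\{\pm1\}^K\to[0,1]$ and $\alpha\in[-1,1]^K$, let $\bar f(\alpha)$ be the mean of $f$ when the signs are independent with means $\alpha_k$.

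**Lemma 1.** *One can compute from $f$ an orthonormal basis $\psi_1,\dots,\psi_K$ of $\mathbb R^K$ such that, for all $\alpha,\beta\in[-1,1]^K$,*
$$|\bar f(\alpha)-\bar f(\beta)|\le e^{\max(\|\alpha\|^2,\|\beta\|^2)}\max_i|\psi_i^T(\alpha-\beta)|. \tag{6}$$

The bound has no factor depending on $K$. It lets us replace a nonlinear competitor by a list of linear statistics.

### 4.2. The estimator

Suppose that $\log n_K=o(\sqrt K)$. For large $K$, set
$$\omega=\frac{\sqrt K}{\log(Kn_K)}\to\infty,\qquad\varepsilon=(K\omega)^{-1/4},\qquad\delta=\omega^{-1/12},\qquad m=\lceil(\log\omega)^{1/4}\rceil .$$

**Step 1: jitter.** Put $\tilde\theta=\bar\theta+m\zeta/\sqrt K$, with $\zeta$ uniform on $[-1,1]^L$.

**Step 2: rotate.** Draw independent vectors $u_k$, uniform on $\{\pm1\}^L$, and put $\tilde y_k=e^{\varepsilon X(\tilde\theta;u_k)}y_k$.

**Step 3: fold.** Write $y^{(1)}=y$ and $y^{(-1)}=M(\tilde\theta)y$. Let $z_k$ be the lexicographically larger of $\tilde y_k^{(1)}$ and $\tilde y_k^{(-1)}$. Define the sign $\eta_k$ by $\tilde y_k=z_k^{(\eta_k)}$. Let $\hat S$ be the $K\times L$ matrix with rows $\eta_ku_k^T/(\varepsilon\sqrt K)$.

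**Step 4: build a dictionary.** The set $\mathcal D\subset\mathbb R^K$ consists of the nonzero vectors below, normalized to unit length. It depends only on $\tilde\theta$ and $z=(z_k)$.

1. The columns of the matrix $O$ with entries $O_{kj}=\operatorname{tr}[\dot\Pi_{e_j}(\tilde\theta)\Phi(z_k)]/\sqrt K$.
2. For each $T\in\mathcal T_K$ and each of the $(4m^2)^L$ cubes of side $1/m$ tiling $[-2m,2m)^L$, the basis given by Lemma 1. Here $f(\tau)$ is the probability that $\sqrt K(T-\tilde\theta)$ falls in the cube when $T$ is applied to $(z_k^{(\tau_k)})_k$.
3. The $K$ window vectors defined in Section 4.5. They are used only for Result 3.

**Step 5: fit.** Start from the $K\times L$ matrix $B=0$. A *test matrix* is $G=\pm\psi e_j^T$, where $\psi$ belongs to $\mathcal D$ or is a normalized nonzero column of the current $B$. While some test matrix satisfies $\langle G,\hat S-B\rangle>\delta$, take the first one and replace $B$ by $B+\delta G/2$, clipped at $K^{-1/4}$. Make at most $\lceil\delta^{-3}\rceil$ updates.

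**Step 6: update.** With $J=B^TB$, return
$$\hat\theta=\tilde\theta+K^{-1/2}J^{-1}B^T\eta. \tag{7}$$
If $\tilde\theta\notin\Theta$, set $B=0$. Whenever $J$ is singular, return $\bar\theta$.

The rotations of Step 2 act as a known calibration signal. They leave the law of the data almost unchanged when $K\varepsilon^4\to0$. They reveal the sensitivity of all competitors at once when $K\varepsilon^2\gg\log n_K$. These two requirements give the threshold $\sqrt K$.

### 4.3. Efficiency

The following results are proved in the Appendix.

**Result 1.** *Let $\mathcal T_K$ be arbitrary families of estimators with $\log n_K=o(\sqrt K)$. For every $\theta_0$ satisfying (2), every $\Lambda$ and every loss, the estimator (7) satisfies*
$$\limsup_{r\to\infty}\ \limsup_{K\to\infty}\ \mathrm{Reg}_K(r)\le0. \tag{8}$$
*Moreover, under $\mathrm P_{p,h}$, uniformly in $p\in\mathcal P_K(\Lambda)$ and in bounded $h$, the matrices $J$ and $J^{-1}$ are bounded in probability and*
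$$\sqrt K\,J^{1/2}(\hat\theta-\theta_h)\to_d\mathcal N(0,I). \tag{9}$$

The matrix $J^{-1}$, which is computed from the data, thus plays the role of the AMV bound for the whole family at the waveforms actually present. The next statement expresses this in terms of covariances.

**Corollary 1.** *For any countable list of estimator sequences, there is one estimator $\hat\theta$ with the following property. Let $\theta_0$ satisfy (2), and take any sequence $p\in\mathcal P_K(\Lambda)$. Suppose that, for a member $T$ of the list, $\sqrt K(T-\theta_h)$ has under $\mathrm P_{p,h}$ a limit law that does not depend on $h$ and has second moment matrix $R_T$. Then $\sqrt K(\hat\theta-\theta_0)$ is tight under $\mathrm P_{p,0}$, and each of its limit laws has second moment matrix $\preceq R_T$.*

The list may contain every estimator that is specified by a finite program.

### 4.4. Sharpness of the threshold

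**Result 2.** *Let $\theta_0$ satisfy (2) and let $\gamma>0$. There are constants $\Lambda$ and $r_0$, a loss, and families with $\log n_K\le\gamma\sqrt K$ such that every estimator sequence satisfies*
$$\liminf_{K\to\infty}\mathrm{Reg}_K(r)\ge\tfrac14\qquad\text{for all }r\ge r_0 .$$
*This remains true if (4) is restricted to deterministic sources in white Gaussian noise of known variance.*

Consequently, (8) can be achieved for all families of given sizes $n_K$, all $\Lambda$ and all losses **if and only if** $\log n_K=o(\sqrt K)$.

### 4.5. Stationary sources and the semiparametric bound

Fix a sequence $\varphi_1,\varphi_2,\dots$ of compactly supported continuous functions, each of a window $(y_{-l},\dots,y_l)$. Choose it to be uniformly dense among such functions for every $l$. Put
$$\varphi^{\rm o}(y_{-l},\dots,y_l)=2^{-(2l+1)}\sum_{\tau\in\{\pm1\}^{2l+1}}\tau_0\,\varphi\big(y_{-l}^{(\tau_{-l})},\dots,y_l^{(\tau_l)}\big).$$
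For $i\le K$, the $i$th window vector has entries $\varphi_i^{\rm o}(z_{k-l},\dots,z_{k+l})/\sqrt K$, with zeros where the window is incomplete.

Now let $(x_k)_{k\in\mathbb Z}$ be stationary and ergodic. Given this process, let the snapshots be independent with densities $p_k=p(\cdot\mid x_k)$. At $h=0$, define
$$s_k^\circ=\Big(\frac{\partial_{X(\theta_0;e_j)}p_k}{p_k}(y_k)\Big)_{j\le L},\qquad s_k^*=\mathrm E\big[s_k^\circ\mid(y_i)_{i\in\mathbb Z}\big],\qquad J_*=\mathrm E[s_0^*s_0^{*T}].$$
The matrix $J_*$ is the Fisher information rate when the law of the process is known up to the rotation (3). Indeed, the score of $K$ snapshots is $\sum_k\mathrm E[s_k^\circ\mid y_1,\dots,y_K]$. Its terms are orthogonal by (A1), and martingale convergence gives the limit.

**Result 3.** *Suppose that (2) holds and that, for some $\Lambda$, almost surely $p\in\mathcal P_K(\Lambda)$ for large $K$. Then, for every fixed $h$, the estimator (7) satisfies*
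$$\sqrt K(\hat\theta-\theta_h)\to_d\mathcal N(0,J_*^{-1}).$$
*In example (b), $J_*^{-1}=\mathrm{SCRB}$. In example (a) with Gaussian noise, $J_*=F(\mathrm E[\hat x_0\hat x_0^T])$, where $\hat x_0=\mathrm E[x_0\mid(y_i)_{i\in\mathbb Z}]$.*

The hypothesis holds in example (a) when $\mathrm E\|x_0\|^4<\infty$ and $\mathrm E[x_0x_0^T]$ is positive definite. For the smooth generators of example (b), Result 3 provides the estimator requested in [1]. It does not need the exponential-time part 2 of the dictionary.

## 5. Illustrations

Consider one real source in white Gaussian noise, with array signal-to-noise ratio $\rho=\|A\|^2R_x/\sigma^2$. By (5), $\mathrm{CRB}_{\rm sto}=(1+1/\rho)\mathrm{CRB}_{\rm det}$. The table gives the asymptotic covariance of (7) as a multiple of $\mathrm{CRB}_{\rm det}$. The values are computed, not simulated.

| Source | Multiple | At $\rho=0.1$ |
|---|---|---|
| White Gaussian | $1+1/\rho$ | 11 |
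| Gaussian, flat on an unknown fraction $\beta$ of the band | $1+\beta/\rho$ | 2, for $\beta=0.1$ |
| Unknown member of a given list of $e^{o(\sqrt K)}$ sequences of $\pm1$ | at most 1 | at most 1 |

The first two rows follow from Result 3 and the Wiener smoother.

For the third row, associate with each listed sequence $x$ the estimator that minimizes $\|\Pi(\theta)K^{-1}\sum_ky_kx_k\|$. When $x$ is the true sequence, linearization gives it the limit law $\mathcal N(0,\mathrm{CRB}_{\rm det})$ for every $h$. Result 1 then applies. The listed sequences may have the same limiting window statistics as coin tosses, as long spreading codes are designed to.

## 6. Conclusion

Under (A1)–(A3), the AMV principle does not require a stochastic source model or a prescribed statistic. One estimator matches, waveform by waveform, the locally averaged risks of any $e^{o(\sqrt K)}$ estimators, and the scale $\sqrt K$ cannot be enlarged. The results are asymptotic, concern a fixed number of sensors, and use tuning sequences that converge slowly. An efficient implementation for general competitors remains open.

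## Appendix A

In A.2–A.4, the quantities $\theta_0,\Lambda,\ell,r$ are fixed. The positive constants $c,C$ may depend on the model, $\theta_0$, $\Lambda$ and $\ell$, but not on $r$. All $o(1)$ terms are uniform in $p\in\mathcal P_K(\Lambda)$, $h\in[-r,r]^L$, $T\in\mathcal T_K$ and the variable $\tilde h$ introduced below.

### A.1. Proof of Lemma 1

Expand $f(\tau)=\sum_{E\subset\{1,\dots,K\}}f_E\tau^E$, where $\tau^E=\prod_{k\in E}\tau_k$. Then $\sum f_E^2\le1$ and $\bar f(\alpha)=\sum f_E\alpha^E$.

Let $g_E$ have entries $f_{E\cup\{k\}}$ for $k\notin E$, and zero for $k\in E$. Put
$$\Gamma=\sum_E\frac{g_Eg_E^T}{|E|+1},\qquad\text{so that}\qquad\operatorname{tr}\Gamma=\sum_{E\ne\emptyset}f_E^2\le1 .$$
Take $(\psi_i)$ to be an eigenbasis of $\Gamma$. By the Cauchy-Schwarz inequality and $|E|+1\le2^{|E|}$,
$$|w^T\nabla\bar f(\alpha)|^2=\Big|\sum_E\alpha^Eg_E^Tw\Big|^2\le\prod_k(1+2\alpha_k^2)\;w^T\Gamma w\le e^{2\|\alpha\|^2}\max_i(\psi_i^Tw)^2 .$$
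Integrating along the segment from $\beta$ to $\alpha$ gives (6). ∎

### A.2. Reduction to independent signs

By (A3), $K^{-1}\sum\Phi(y_k)$ is within $O_P(K^{-1/2})$ of its mean. The eigenvalue gap gives $\|\Pi_K-\Pi(\theta_h)\|=O_P(K^{-1/2})$. Then (2) gives $\sqrt K(\bar\theta-\theta_0)=O_P(1)$, uniformly.

Replacing $\tilde\theta$ by $\theta_0+m\zeta/\sqrt K$ therefore changes its joint law with the data by at most
$$\mathrm E\min\big(1,C\sqrt K\|\bar\theta-\theta_0\|/m\big)=o(1)$$
in total variation. We make this replacement and condition on $\zeta$. Thus $\tilde\theta=\theta_{\tilde h}$ is deterministic, with $\tilde h\in[-m,m]^L$. Put $v=h-\tilde h$, so that $\|v\|\le Cm$ for large $K$.

The densities $q_k(y)=p_k(U(\tilde\theta)^Ty)$ satisfy (A1)–(A3) at $\tilde\theta$. Let $s_k$ be the vector function with entries $\partial_{X(\tilde\theta;e_j)}q_k/q_k$, and let $\bar s_k$ be $s_k$ clipped at $K^{1/4}$. Both are odd under $M(\tilde\theta)$, because $X$ anticommutes with $M$. By (A2),
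$$\frac1K\sum_k\int\|s_k\|^4q_k\le C,\qquad\frac1K\sum_k\int\|s_k-\bar s_k\|^2q_k\le CK^{-1/2}. \tag{10}$$

In the *reference model*, the pairs $(\tilde y_k,u_k)$ are independent with densities
$$2^{-L}q_k(y)\big(1+\varepsilon u^T\bar s_k(y)\big)\big(1+v^T\bar s_k(y)/\sqrt K\big). \tag{11}$$
The last two factors tend uniformly to one. Summing over $u$ and using oddness shows that (11) has mass one.

**Lemma 2.** *The law of $(\tilde y_k,u_k)_k$ is within $o(1)$ in TV of the reference model. The law of the original data $(y_k)_k$ is within $o(1)$ of the reference law of $(\tilde y_k)_k$.*

*Proof.* Given $u_k=u$, the density of $\tilde y_k$ is $q_k(e^{-Y}y)$, where $Y$ is skew-symmetric and
$$e^Y=e^{\varepsilon X(\tilde\theta;u)}U(\theta_h)U(\tilde\theta)^T .$$
Since $\varepsilon\ge K^{-3/8}$, we have $m/\sqrt K=o(\varepsilon)$. Hence (3) gives $Y=X(\tilde\theta;t)+O(\varepsilon^2)$, with $t=\varepsilon u+v/\sqrt K=O(\varepsilon)$.

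Rotations preserve the $L^2$ norm. Taylor's formula therefore bounds the $L^2$ distance between $\sqrt{q_k}(e^{-Y}\cdot)$ and $\sqrt{q_k}+\partial_Y\sqrt{q_k}$ by $\frac12\|\partial_Y^2\sqrt{q_k}\|_{L^2}$. By (A2),
$$\sum_k\big\|\sqrt{q_k}(e^{-Y}\cdot)-\sqrt{q_k}\,(1+t^Ts_k/2)\big\|_{L^2}^2\le CK\varepsilon^4 .$$
The square root of the product of the last two factors of (11) is $1+t^T\bar s_k/2+O(\varepsilon^2\|\bar s_k\|^2)$. By (10), the squared Hellinger distances between the actual and reference pairs thus sum to at most
$$CK(\varepsilon^4+\varepsilon^2K^{-1/2})\le C\omega^{-1/2}.$$
Subadditivity over products proves the first assertion. The same calculation with $u=0$ proves the second. ∎

Let $S$ have rows $\bar s_k(z_k)^T/\sqrt K$. Its entries are at most $K^{-1/4}$ in absolute value. In the variables $z_k$, $\lambda_k=\eta_ku_k$ and $\eta_k$, the density (11) factors as
$$2q_k(z_k)\cdot2^{-L}\big(1+\varepsilon\lambda_k^T\bar s_k(z_k)\big)\cdot\tfrac12\big(1+\eta_k(Sv)_k\big).$$
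The reference model therefore has three properties:

- The law of $(z,\lambda)$, and hence that of $B$, does not depend on $h$.
- Given $z$, the rows of $\hat S$ are independent and $\hat S$ has mean $S$.
- Given $(z,\lambda)$, the signs $\eta_k$ are independent with mean vector $Sv$.

### A.3. Accuracy of the fit

**Lemma 3.** *In the reference model, with probability $1-o(1)$,*
$$\|S\|+\|B\|\le C,\qquad\max_{\psi\in\mathcal D}\|\psi^T(S-B)\|\le C\delta,\qquad\|B^T(S-B)\|\le C\delta. \tag{12}$$
*For each fixed $\kappa>0$, we have $J\succeq I/\kappa$ with probability at least $1-C/\kappa-o(1)$.*

*Proof.* By (10), $\|S\|^2$ has bounded mean and variance $O(1/K)$. So $\|S\|\le C$ with probability $1-o(1)$.

Condition on $z$. The dictionary has logarithmic size at most $C\log(Kn_K)$. Consider all matrices $B$ reachable by any sequence of at most $\lceil\delta^{-3}\rceil$ updates, together with all their test matrices. This set does not depend on $\lambda$, and its logarithmic size is at most $C\omega^{1/4}\log(Kn_K)$.

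For each such test matrix, Hoeffding's inequality gives
$$\mathrm P\big(|\langle G,\hat S-S\rangle|>\delta/2\mid z\big)\le2e^{-\delta^2\varepsilon^2K/(8L)}=2e^{-\omega^{1/3}\log(Kn_K)/(8L)} .$$
With probability $1-o(1)$, all these errors are therefore at most $\delta/2$.

On that event, each update has $\langle G,S-B\rangle>\delta/2$. Clipping does not increase the distance to $S$, so each update lowers $\|S-B\|^2$ by at least $\delta^2/4$. The loop ends after at most $4\|S\|^2/\delta^2$ updates, which is below the cap. At its end, $\|S-B\|\le\|S\|$ and $|\langle G,S-B\rangle|\le3\delta/2$ for every test matrix. This proves (12).

For the last assertion, consider $O^TS$. Its entries have variance $O(K^{-1/2})$, by (A3) and the clipping. Put $\Xi=K^{-1}\sum_k\int\Phi\,q_k$. We use (10) and integrate by parts on spheres. For every unit vector $w$, with $X=X(\tilde\theta;w)$, this gives
$$w^T\mathrm E[O^TS]w=\operatorname{tr}[\dot\Pi_w(X\Xi-\Xi X)]+o(1).$$
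In a basis adapted to the signal and noise subspaces at $\tilde\theta$,
$$\Xi=\begin{pmatrix}\Xi_s&0\\0&\Xi_n\end{pmatrix},\qquad\dot\Pi_w=\begin{pmatrix}0&D^T\\D&0\end{pmatrix},\qquad X=\begin{pmatrix}0&D^T\\-D&0\end{pmatrix}.$$
The trace equals $2\operatorname{tr}(D^T\Xi_nD)-2\operatorname{tr}(D\Xi_sD^T)$. By (A3) and (2), this is at most $-\|\dot\Pi_w\|^2/\Lambda\le-c$.

The normalized columns of $O$ belong to $\mathcal D$. So with probability $1-o(1)$, for all unit $w$,
$$c/2\le|w^TO^TSw|\le\|O\|\,(\|Bw\|+C\delta).$$
Since $\mathrm E\|O\|^2\le C$, Markov's inequality completes the proof. ∎

### A.4. Proof of Result 1 and Corollary 1

By Lemma 2, we may work in the reference model and apply every competitor to $(\tilde y_k)$. Let $\mathcal E$ be the event that (12) holds and $J\succeq I/\kappa$. It is determined by $(z,\lambda)$. We condition on a point of $\mathcal E$, and write $\ell_*(J)$ for the mean of $\ell$ under $\mathcal N(0,J^{-1})$.

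*Risk of $\hat\theta$.* We have $\sqrt K(\hat\theta-\theta_h)=J^{-1}(B^T\eta-Jv)$. The vector $B^T\eta$ is a sum of independent terms of size $O(K^{-1/4})$. Its mean is $B^TSv=Jv+O(\delta m)$, and its covariance is $J+O(m^2K^{-1/2})$.

By Lindeberg's theorem, the conditional law of the error is within $o(1)$ of $\mathcal N(0,J^{-1})$ in bounded Lipschitz distance. The conditional risk is thus $\ell_*(J)+o(1)$. Letting $\kappa\to\infty$ and using Lemma 3 gives (9) and the boundedness of $J$ and $J^{-1}$.

*A competitor cannot distinguish $S$ from $B$.* Let $\mathrm Q_h$ be the law of independent signs with mean vector $Bv$. By (6) and (12), changing the mean vector from $Sv$ to $Bv$ changes the probability of each cube in Step 4 by at most $Cm\delta e^{Cm^2}$.

The function $t\mapsto1-\ell(t-v)$ is Lipschitz. For large $K$, it vanishes outside $[-2m,2m)^L$. Approximate it by a constant on each cube. The risk of $T$ then changes by at most
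$$C(4m^2)^Lm\delta e^{Cm^2}+C/m=o(1),$$
because $e^{Cm^2}=\omega^{o(1)}$.

*Risk under $\mathrm Q_h$.* Since $\eta_k^2=1$ and $\sum_k|(Bv)_k|^3\le Cm^3K^{-1/4}$, the likelihood satisfies, uniformly in $\eta$ and $h$,
$$\prod_k\big(1+\eta_k(Bv)_k\big)=(1+o(1))\exp\big(v^TB^T\eta-\tfrac12v^TJv\big).$$
Give $h$ the uniform prior on $[-r,r]^L$, and put $\hat h=\tilde h+J^{-1}B^T\eta$. The posterior is then within $o(1)$ in TV of $\mathcal N(\hat h,J^{-1})$ conditioned on this cube.

Under $\mathrm Q_h$, the vector $\hat h$ has mean $h$ and covariance $\preceq\kappa I$. By Chebyshev's inequality, it lies inside the cube with margin $\sqrt r$, except with joint probability at most $2L/\sqrt r+L\kappa/r$. When it does, the posterior is within $L\kappa/r+o(1)$ of $\mathcal N(\hat h,J^{-1})$.

Anderson's lemma [23, Lemma 8.5] states that shifting a centered Gaussian vector cannot lower the mean of an even function with convex sublevel sets. The average risk of any estimator under $\mathrm Q_h$ is therefore at least
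$$\ell_*(J)-2L/\sqrt r-2L\kappa/r-o(1).$$

*Conclusion.* Integrate over $(z,\lambda)$, whose law does not depend on $h$, and then over $\tilde h$. The term $\mathrm E[1_{\mathcal E}\ell_*(J)]$ appears in the upper bound for $\hat\theta$ and in the lower bound for every $T$. Hence
$$\limsup_K\mathrm{Reg}_K(r)\le C/\kappa+2L/\sqrt r+2L\kappa/r .$$
Taking $\kappa=\sqrt r$ proves (8).

For Corollary 1, let $\mathcal T_K$ consist of the first $K$ members of the list. Tightness follows from (9) and the boundedness of $J^{-1}$. Let $Z$ have one of the limit laws of $\sqrt K(\hat\theta-\theta_0)$. Apply (8) to $\ell(t)=\min(1,t^TWt/a)$, with $W$ positive definite. Dominated convergence in $h$ gives
$$\mathrm E\min(a,Z^TWZ)\le\operatorname{tr}(WR_T).$$
Let $a\to\infty$, and then let $W$ tend to any positive semidefinite matrix of rank one. ∎

### A.5. Proof of Result 2

Let the columns of $V$ be an orthonormal basis of the signal subspace at $\theta_0$. For $x\in\mathbb R^{P\times K}$, take $p_k=\mathcal N(Vx_k,I)$. Let $\rho>0$ be small. The constants $c,C$ below do not depend on $\rho$. Choose $h_1$ with $\|h_1\|=\rho^{-3/4}=r_0$, and take
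$$\ell(t)=\min(1,4\rho^{3/2}\|t\|^2),\qquad\text{so that}\qquad\ell(t)+\ell(t-h_1)\ge1. \tag{13}$$

*Information density.* Let $x$ have independent $\mathcal N(0,\rho)$ entries, and let $w$ be $x$ plus standard Gaussian noise. Let $i(x;w)$ be the logarithm of the ratio of the conditional density of $w$ to its marginal density. Its mean is $I_K=\frac{PK}2\log(1+\rho)$, and its variance is $PK\rho/(1+\rho)$. With $a=\gamma\sqrt K/3$, Chebyshev's inequality gives
$$\mathrm P\big(|i(x;w)-I_K|\ge a/2\big)\le\pi_0:=36P\rho/\gamma^2. \tag{14}$$
Call $x$ *typical* if $p\in\mathcal P_K(\Lambda)$ and $\frac\rho2I\preceq xx^T/K\preceq2\rho I$. If $\Lambda$ is large enough in terms of $\rho$, the law of large numbers shows that $x$ is typical with probability $1-o(1)$.

*The competitors.* Draw $n_K=\lfloor e^{3a}\rfloor$ codebooks, each containing $\lceil e^{I_K-a}\rceil$ independent words with this law. The competitor attached to a codebook computes $w=(V^Ty_k)_k$. It decodes the first word with $i(x;w)>I_K-a/2$. It then estimates $h$ by least squares in
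$$\Pi(\theta_0)y_k=X(\theta_0;h)Vx_k/\sqrt K+\text{noise},$$
and returns the corresponding $\theta_h$. If no word qualifies, it returns $\theta_0$.

Let $e(x)$ be the decoding error probability of the word $x$ at $h=0$, and set $e(x)=1$ if $x$ is not typical. An independent word passes the threshold with probability at most $e^{-I_K+a/2}$. So (14) gives $\mathrm Ee(x)\le\pi_0+o(1)$.

For typical $x$ and bounded $h$, (3) shows that replacing $U(\theta_h)$ by $I+X(\theta_0;h)/\sqrt K$ in the mean changes the law by $O(K^{-1/2})$ in TV. After this replacement, the law of $w$ does not depend on $h$. By (2), least squares with the true word has mean squared error at most $C/\rho$. The competitor for the codebook containing $x$ therefore satisfies
$$\sup_{h\in[-r,r]^L}\mathcal R(T,p,h)\le e(x)+C\sqrt\rho+o(1). \tag{15}$$

*The union of the codebooks.* It has at least $e^{I_K+a}$ words for large $K$. Let $\bar{\mathrm P}_h$ be the uniform mixture of their data laws. Let $\mathrm G_h$ be the data law with i.i.d. $\mathcal N(0,\rho I)$ sources.

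The ratio $d\bar{\mathrm P}_h/d\mathrm G_h$ is the average of $e^{i(x;w)}$ over the words, where now $w=(V^TU(\theta_h)^Ty_k)_k$. Split each term according to whether $i\le I_K+a/2$. The variance of the first part over the codebooks, averaged under $\mathrm G_h$, is at most $e^{-a/2}$. The second part has mean at most $\pi_0$. Hence
$$\mathrm E\,\mathrm{TV}(\bar{\mathrm P}_h,\mathrm G_h)\le\pi_0+e^{-a/4}.$$
We can therefore fix the codebooks so that the average of $e(x)$ and the two distances at $h=0$ and $h=h_1$ sum to at most $3\pi_0+o(1)$.

*The lower bound.* The Kullback-Leibler divergence between $\mathrm G_{h_1}$ and $\mathrm G_0$ is
$$\frac{K\rho^2}{4(1+\rho)}\|\Pi(\theta_{h_1})-\Pi(\theta_0)\|^2\le C\sqrt\rho .$$
By (13) and Pinsker's inequality, for any estimator, the average over the words of $\mathcal R(\hat\theta,p,0)+\mathcal R(\hat\theta,p,h_1)$ is at least $1-3\pi_0-C\rho^{1/4}-o(1)$. The fraction of words with $e(x)>0.1$ is at most $30\pi_0+o(1)$.

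Fix $\rho$ small enough. For large $K$, some word with $e(x)\le0.1$ then has risk at least $0.45$ at $h=0$ or at $h=h_1$. This word is typical, and by (15) its competitor has risk at most $0.2$. ∎

### A.6. Proof of Result 3

Conditionally on $(x_k)$, Sections A.2–A.4 apply. It suffices to prove that $J\to J_*$ in probability. We work in the actual model, with $\tilde\theta$ replaced as in A.2. By Lemma 2, (12) still holds with probability tending to one.

Let $\tilde S=\operatorname{diag}(\eta)S$ and $\tilde B=\operatorname{diag}(\eta)B$. Let $S^\circ$ and $S^*$ have rows $s_k^{\circ T}/\sqrt K$ and $s_k^{*T}/\sqrt K$, evaluated on the stationary process before rotation. We use three facts.

First, $\|\tilde S-S^\circ\|\to0$ in probability. The rows of $\tilde S$ are $\bar s_k(\tilde y_k)^T/\sqrt K$, and all rotations involved tend uniformly to $I$. Continuity and stationarity give
$$K^{-1}\sum_k\mathrm E\min\big(1,\|\bar s_k(\tilde y_k)-s_k^\circ\|\big)\to0 .$$
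The empirical fourth moments are bounded in probability by (10) and Lemma 2. The Cauchy-Schwarz inequality gives the claim.

Second, $\langle S^*,\tilde S-\tilde B\rangle\to0$ in probability. Each coordinate of $s_0^*$ is odd under reflection of $y_0$ and even under reflection of any other snapshot. It is therefore an $L^2$ limit of functions $\varphi_i^{\rm o}$ formed with $M(\theta_0)$. By uniform continuity and the ergodic theorem, each column of $S^*$ is approximated, to any fixed accuracy, by $\operatorname{diag}(\eta)$ times a window vector of fixed index. Now apply (12).

Third, $\langle S^*,S^\circ-S^*\rangle\to0$ by the ergodic theorem.

These facts and (12) give
$$\|\tilde B-S^*\|^2=\langle\tilde B-S^*,\tilde B-S^\circ\rangle+\langle\tilde B-S^*,S^\circ-S^*\rangle=\Delta_K+o_P(1),$$
where $\Delta_K=1_{\{\|B\|\le C\}}\langle\tilde B,S^\circ-S^*\rangle$.

The matrix $\tilde B$ depends only on the snapshots and on independent randomization. So $\Delta_K$ has mean zero, and it is bounded in $L^2$. Its negative part tends to zero in probability, and hence in $L^1$. Its positive part must then do the same. Thus $\|\tilde B-S^*\|\to0$ and $J=\tilde B^T\tilde B\to J_*$ in probability. The limit is nonsingular by Lemma 3.

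It remains to evaluate $J_*$. Differentiating $\Pi A=0$ gives $X(\theta_0;v)A=\Pi\dot A_v$.

In Gaussian noise, $v^Ts_0^\circ=\sigma^{-2}y_0^T\Pi\dot A_vx_0$. Conditioning replaces $x_0$ by $\hat x_0$, which is independent of $\Pi y_0$. This gives $J_*=F(\mathrm E[\hat x_0\hat x_0^T])$.

In example (b), we have $s_0^*=s_0^\circ$ and
$$v^Ts_0^\circ=\tfrac12\phi(Q)\,y_0^T\Sigma^{-1}\dot\Sigma\Sigma^{-1}y_0,\qquad\dot\Sigma=\Pi\dot A_vR_xA^T+AR_x\dot A_v^T\Pi .$$
Since $\operatorname{tr}(\Sigma^{-1}\dot\Sigma)=0$, the fourth moments of the uniform law on the sphere give
$$v^TJ_*v=\tfrac12\xi_2\operatorname{tr}[(\Sigma^{-1}\dot\Sigma)^2]=\xi_2\,v^TF(R_xA^T\Sigma^{-1}AR_x)v .$$
By (5), $J_*^{-1}=\mathrm{SCRB}$. ∎

## References

[1] H. Abeida, J.-P. Delmas, Efficiency of subspace-based estimators for elliptical symmetric distributions, Signal Process. 174 (2020) 107644.

[2] S. Fortunati, F. Gini, M.S. Greco, A.M. Zoubir, M. Rangaswamy, Semiparametric CRB and Slepian-Bangs formulas for complex elliptically symmetric distributions, IEEE Trans. Signal Process. 67 (2019) 5352–5364.

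[3] P. Stoica, A. Nehorai, Performance study of conditional and unconditional direction-of-arrival estimation, IEEE Trans. Acoust. Speech Signal Process. 38 (1990) 1783–1795.

[4] J. Neyman, E.L. Scott, Consistent estimates based on partially consistent observations, Econometrica 16 (1948) 1–32.

[5] B. Ottersten, M. Viberg, T. Kailath, Analysis of subspace fitting and ML techniques for parameter estimation from sensor array data, IEEE Trans. Signal Process. 40 (1992) 590–600.

[6] P.J. Bickel, On adaptive estimation, Ann. Statist. 10 (1982) 647–671.

[7] P.J. Bickel, Y. Ritov, Efficient estimation in the errors in variables model, Ann. Statist. 15 (1987) 513–540.

[8] S. Fortunati, J.-P. Delmas, E. Ollila, Nuisance parameters and elliptically symmetric distributions: a geometric approach to parametric and semiparametric efficiency, arXiv:2506.23213.

[9] F. Haddadi, M.M. Nayebi, M.R. Aref, Direction-of-arrival estimation for temporally correlated narrowband signals, arXiv:0904.3642.

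[10] P.J. Bickel, C.A.J. Klaassen, Empirical Bayes estimation in functional and structural models, and uniformly adaptive estimation of location, Adv. Appl. Math. 7 (1986) 55–69.

[11] J. Pfanzagl, Incidental versus random nuisance parameters, Ann. Statist. 21 (1993) 1663–1691.

[12] H. Strasser, Asymptotic efficiency of estimates for models with incidental nuisance parameters, Ann. Statist. 24 (1996) 879–901.

[13] A. Nemirovski, Topics in non-parametric statistics, Lecture Notes in Math. 1738, Springer, 2000.

[14] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, M.J. Weinberger, Universal discrete denoising: known channel, IEEE Trans. Inf. Theory 51 (2005) 5–28.

[15] S. Ramani, T. Blu, M. Unser, Monte-Carlo SURE: a black-box optimization of regularization parameters for general denoising algorithms, IEEE Trans. Image Process. 17 (2008) 1540–1554.

[16] P. Vincent, A connection between score matching and denoising autoencoders, Neural Comput. 23 (2011) 1661–1674.

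[17] A. De, E. Mossel, J. Neeman, Robust testing of low dimensional functions, in: Proc. STOC, 2021.

[18] L. Trevisan, M. Tulsiani, S. Vadhan, Regularity, boosting, and efficiently simulating every high-entropy distribution, in: Proc. IEEE Conf. Computational Complexity, 2009.

[19] Ú. Hébert-Johnson, M.P. Kim, O. Reingold, G.N. Rothblum, Multicalibration: calibration for the (computationally-identifiable) masses, in: Proc. ICML, 2018.

[20] T.S. Han, S. Verdú, Approximation theory of output statistics, IEEE Trans. Inf. Theory 39 (1993) 752–772.

[21] Y. Polyanskiy, H.V. Poor, S. Verdú, Channel coding rate in the finite blocklength regime, IEEE Trans. Inf. Theory 56 (2010) 2307–2359.

[22] C. Davis, W.M. Kahan, The rotation of eigenvectors by a perturbation. III, SIAM J. Numer. Anal. 7 (1970) 1–46.

[23] A.W. van der Vaart, Asymptotic Statistics, Cambridge University Press, 1998.
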